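# ID3 with Threshold Splits Does Not Learn Juntas for Smoothed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Brutzkus, Daniely and Malach proved that ID3 learns juntas over binary features once the marginals of a product distribution are randomly perturbed. We ask whether this remains true for numerical features, where the algorithm also chooses thresholds. We show that it does not. There is a single function of constantly many variables, well approximated by small trees, on which greedy trees of every depth have error close to $1/2$ under *every* product distribution whose densities are suitably bounded and of bounded variation. The function leads the algorithm to measure the perturbation and cancel it with its own splits. We also show that the failure is due to independence. After an arbitrarily small random perturbation of the *joint* density, ID3 almost surely approaches the Bayes error for any fixed target.

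## 1 Introduction

Greedy decision tree algorithms work well in practice, although they fail on targets as simple as a parity under the uniform distribution. A common explanation is that such failures need an exact balance, which real data does not have. Brutzkus, Daniely and Malach [4] made this precise for binary features. They showed that for any fixed junta, a small random change of the marginals makes ID3 recover the target exactly.

Their argument relies on a feature of the Boolean cube. A $k$-junta has only $3^k$ restrictions, and a random perturbation can unbalance all of them at once. With numerical features there is a continuum of boxes, and the ones that ID3 visits depend on the perturbation. For a given target, a balanced box may exist under every distribution. The question is whether the algorithm can be led towards it by a target that was fixed before the distribution was drawn.

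We show that it can. Our target is a parity, modified on a set of small measure. The modification turns ID3 into a feedback controller: its comparisons of gains measure the remaining imbalance, and its splits trim that imbalance away.

**Related Work.** The smoothed model for product distributions is due to Kalai and Teng [10]. Positive results for other algorithms are known under smoothed Markov random fields [5] and randomly shifted distributions [7].

The closest negative result is that of Blanc, Lange, Qiao and Tan [2], who disproved the conjecture of [4] on decision tree targets. They give depth-$k$ trees, and functions close to $k$-juntas, on which greedy trees need depth $2^{\Omega(k)}$ under every balanced product distribution. Their targets have $2^{\Omega(k)}$ relevant binary variables, and the algorithm is delayed while it works through them. Ours is an exact junta of constant size, and no depth suffices. We follow them in treating all well-behaved product distributions at once, and in using a long parity to suppress gains.

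For numerical features, Biau, Devroye and Lugosi [1] gave an example in which infinitely many stripes keep a greedy tree away from a checkerboard. We borrow the idea of an endless supply of decoy splits. Their example concerns one distribution, under which the checkerboard is exactly balanced. The finite-sample lower bounds of Tan, Klusowski and Balasubramanian [16] likewise assume the uniform distribution, on the Boolean cube. To our knowledge, no earlier example of inconsistency holds throughout an open set of product distributions.

On the positive side, consistency of CART [3] is known for additive models [14, 11], and under the *sufficient impurity decrease* condition [6, 12, 17], which requires every box to have a good split. Our second theorem assumes nothing about the target. It shows that a qualitative version of this condition holds for almost every joint density.

### 1.1 Problem Setting

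**The ID3 Algorithm.** Examples are pairs $(x,y)\in[0,1]^n\times\{-1,1\}$. A *split* $\sigma=(i,t)$ divides a box $R$ into a lower child $R^-=R\cap\{x_i\le t\}$ and an upper child $R^+=R\cap\{x_i>t\}$.

We fix an impurity function $C:[0,1]\to\mathbb R$ with $C(0)=0$ and $C(\pi)=C(1-\pi)$. We assume that $C$ is strongly concave, $\frac12$-Hölder, and twice continuously differentiable on $(0,1)$. Entropy, the Gini index and $\sqrt{\pi(1-\pi)}$ all qualify. For a distribution $\mathcal D$, let

$$\mathrm{Imp}(R)=\mathcal D(R)\,C\big(\mathbb P_{\mathcal D}[y=1\mid x\in R]\big),\qquad \mathrm{Gain}(R,\sigma)=\mathrm{Imp}(R)-\mathrm{Imp}(R^-)-\mathrm{Imp}(R^+),$$

and $\mathrm{Gain}^*(R)=\sup_\sigma \mathrm{Gain}(R,\sigma)$. Empirical gains are defined in the same way from a sample.

The algorithm $\mathrm{ID3}_D$ is the usual threshold version of ID3 [13, 15] with depth limit $D$. A node becomes a leaf, labelled by majority vote, if it has depth $D$ or if its examples all have the same label. Any other node is split so as to maximize the empirical gain, with ties broken arbitrarily. With the Gini index, this is the growing phase of CART.

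We also consider an idealized algorithm. A finite tree is *$A$-greedy* for $\mathcal D$ if the split at each internal node $R$ has gain at least $\mathrm{Gain}^*(R)/A$. Its leaves may be labelled arbitrarily. We write $\mathcal L_{\mathcal D}(T)=\mathbb P_{\mathcal D}[T(x)\ne y]$. Confidence parameters $\delta$ lie in $(0,\frac12)$.

**Smoothing.** A product distribution is *$K$-regular* if each marginal has a density with values in $[1/K,K]$ and total variation at most $K$. For $K>1$, this class contains all small exponential tilts $\prod_i e^{\Delta_ix_i}$ of the uniform distribution, which are the direct analogue of the model of [4]. It also contains all product distributions whose marginal densities are $C^1$-close to uniform.

For *joint smoothing*, fix a Borel density $\hat\rho$ on $[0,1]^k$ that is bounded and bounded away from zero. Fix numbers $c_\nu>0$, for $\nu\in\mathbb Z_{\ge0}^k$, with $\sum_\nu c_\nu<1$. The sum may be as small as we like. Draw independent $\Delta_\nu\sim \mathrm{Uni}([-c_\nu,c_\nu])$, and let $(x_1,\dots,x_k)$ have density proportional to

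$$\rho_\Delta(x)=\hat\rho(x)\Big(1+\sum_\nu\Delta_\nu x^\nu\Big).$$

The other $n-k$ coordinates have any law independent of $(x_1,\dots,x_k,y)$. The case $k=n$ is allowed.

### 1.2 Results

**Smoothing the Marginals.** Our main result gives one junta that defeats all regular product distributions together. Any random perturbation that stays within this class therefore fails with probability one.

**Theorem 1.** *Fix $K,A\ge1$. There is an integer $k$ such that for every $\epsilon>0$ there are a function $f:[0,1]^k\to\{-1,1\}$ and a constant $m_0$ with the following properties. Let $n\ge k$, and let $\mathcal D$ be any $K$-regular product distribution labelled by $y=f(x_1,\dots,x_k)$.*

1. *Every $A$-greedy tree $T$ has $\mathcal L_{\mathcal D}(T)\ge\frac12-\epsilon$.*
2. *For every $D\ge1$, if $\mathrm{ID3}_D$ is run on $m\ge m_0D^8\log(n/\delta)$ examples, then with probability at least $1-\delta$ its output and all prunings of it have error at least $\frac12-\epsilon$.*
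3. *For every $\eta\in(0,\frac12)$ there is a tree with at most $\eta^{-m_0}$ leaves, not depending on $\mathcal D$, that has error at most $\eta$.*

Part 3 says that the target is not hard to represent or to learn statistically. Part 2 covers depths up to a power of the sample size, well beyond the logarithmic depths used in [6, 11, 12].

**Smoothing the Joint Density.** A perturbation that introduces dependence, however weak, cannot be cancelled. This holds even with noisy labels.

**Theorem 2.** *Fix a Borel function $f:[0,1]^k\to[-1,1]$, and let $\mathcal D$ be jointly smoothed with $\mathbb E[y\mid x]=f(x_1,\dots,x_k)$. For almost every $\Delta$ and every $\epsilon>0$, there is $D_0$ such that for every $D\ge D_0$ there is $m_0$ with the following property. For all $n\ge k$, if $\mathrm{ID3}_D$ is run on $m\ge m_0\log(n/\delta)$ examples, then with probability at least $1-\delta$ its error exceeds the Bayes error by at most $\epsilon$.*

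### 1.3 Open Questions

Theorem 1 concerns splits whose gains can be estimated from the sample. It does not cover a tree grown until its leaves are pure, since the deep splits of such a tree are driven by sampling noise.

**Open Question 1.** How many examples does fully grown ID3 need on the target of Theorem 1, as $n\to\infty$?

Theorem 2 gives no rate, and it uses infinitely many random parameters.

**Open Question 2.** Does a finite-dimensional joint perturbation, such as a random covariance matrix, suffice for every target?

## 2 Proofs

### 2.1 General Approach

We write $\mathbb E_R$ and $\mathbb P_R$ for conditioning on a box $R$. For a bounded function $\varphi$ and a split $\sigma=(i,t)$ with $q=\mathbb P_R[x_i\le t]$, define the *score*

$$\mathcal I_R(\varphi,\sigma)=\frac{\mathrm{Cov}_R(\varphi,\mathbf 1[x_i\le t])}{\sqrt{q(1-q)}},$$

taken to be $0$ if $q\in\{0,1\}$. The score is linear in $\varphi$ and depends only on the *main effect* $\mathbb E_R[\varphi\mid x_i]$. By Cauchy–Schwarz,

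$$|\mathcal I_R(\varphi,\sigma)|\le \big\|\mathbb E_R[\varphi\mid x_i]\big\|_\infty. \tag{1}$$

Two standard lemmas let us work with population scores. Versions of the first appear in [4, 2]. Below, $f$ denotes $\mathbb E[y\mid x]$.

**Lemma 1.** *There is $\lambda\ge1$, depending only on $C$, such that $\mathrm{Gain}(R,\sigma)\ge\lambda^{-1}\mathcal D(R)\,\mathcal I_R(f,\sigma)^2$. If $|\mathbb E_Rf|\le\frac12$, then also $\mathrm{Gain}(R,\sigma)\le\lambda\,\mathcal D(R)\,\mathcal I_R(f,\sigma)^2$.*

**Lemma 2.** *Consider the boxes that constrain the first $k$ coordinates and at most $l$ others. With $O((k+l)\eta^{-2}\log(n/\delta))$ or more examples, the following holds with probability at least $1-\delta$. For every such box $R$ and each label $y_0$, the empirical probability of $\{x\in R,\ y=y_0\}$ is within $\eta$ of the true one. Consequently, whenever both children of a split are such boxes, its empirical gain is within $O(\sqrt\eta)$ of its true gain.*

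The *spine* of a tree is the path that always takes the upper child. To prove Theorem 1, we exhibit a family of boxes that contains the root and that a greedy spine cannot leave. Every box in the family has mass close to one and nearly balanced labels.

To prove Theorem 2, we note that a box with no useful split satisfies infinitely many equations, although it is described by finitely many parameters. Under joint smoothing, these equations almost surely have no nontrivial solution.

### 2.2 Proof of the Basic Lemmas

*Proof of Lemma 1.* Let $\pi,\pi^-,\pi^+$ be the probabilities of $y=1$ in $R,R^-,R^+$. We may assume $0<\pi<1$. Put $\Gamma(\pi')=C(\pi)+C'(\pi)(\pi'-\pi)-C(\pi')$. Then

$$\frac{\mathrm{Gain}(R,\sigma)}{\mathcal D(R)}=q\,\Gamma(\pi^-)+(1-q)\Gamma(\pi^+),\qquad \frac{\mathcal I_R(f,\sigma)^2}{4}=q(\pi^--\pi)^2+(1-q)(\pi^+-\pi)^2 .$$

By strong concavity, $\Gamma(\pi')$ is at least a constant times $(\pi'-\pi)^2$. For $\pi\in[\frac14,\frac34]$ it is also at most a constant times $(\pi'-\pi)^2$, because $C$ is bounded and $C''$ is bounded on $[\frac18,\frac78]$. ∎

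*Proof of Lemma 2.* For each of the at most $n^l$ choices of extra coordinates, the boxes have VC dimension at most $2(k+l)$. The first claim follows from the VC uniform convergence theorem [15] and a union bound.

For the second, let $w,w'$ be the true and empirical masses of a box, and $\pi,\pi'$ its label frequencies. Then $|w-w'|\le2\eta$ and $w|\pi-\pi'|\le3\eta$. Hence

$$|wC(\pi)-w'C(\pi')|=O\big(\eta+w\sqrt{|\pi-\pi'|}\big)=O(\sqrt\eta).\qquad∎$$

### 2.3 Product Distributions

We may assume $A\ge2$. Set $A'=\lambda\sqrt A$ and $B=4A'$. We choose three parameters, in this order:

- a number $\Lambda\ge1$, large in terms of $K$ and $B$;
- an integer $p\ge\max(6,8K^2)$, large in terms of $K,B,\Lambda$;
- a number $u_0>0$, small in terms of all of these and $\epsilon$.

The notation $\lesssim$ hides constants depending only on $K$ and $B$. The notation $O^*(\cdot)$ hides constants that may also depend on $\Lambda$ and $p$. Neither depends on $u_0$ or on the distribution.

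For $j\ge0$, let

$$u_j=u_02^{-j/p},\qquad h_j=u_j^{2p}=h_04^{-j},\qquad G_j=u_j^5\sqrt{h_j}=u_j^{p+5}.$$

We will use that $u_j-u_i\le u_j(i-j)/p$ for $i\ge j$, and that $\sum_{i\ge j}(1+i-j)u_i^\alpha\lesssim u_j^\alpha$ for every $\alpha\ge p$.

Let $\omega_h(x)=(-1)^{\lfloor x/h\rfloor}$. This wave has a primitive bounded by $h$. Integration by parts gives, for every $K$-regular density $\rho$ and every interval $I\subseteq[0,1]$,

$$\Big|\int_I\omega_h\,\rho\Big|\le\min\{K|I|,\ 3Kh\}. \tag{2}$$

#### The construction for one pair of features

We first work with two independent features $x,z\in[0,1]$ that have $K$-regular densities. Let $\rho$ be the density of $x$.

**The parity bit.** Put $\beta=u_0/K^2$, $\beta'=\beta/(4K^2)$ and $\beta''=\beta'/(6K^2)$. Define

$$s(x)=\begin{cases}1& x\le\beta,\\ -1&\beta<x\le\beta+\beta',\\ \omega_{\beta''}(1-x)& x>\beta+\beta'.\end{cases}$$

The *imbalance* of the interval $(a,1]$ is $d(a)=\int_a^1s\rho$. This function is $K$-Lipschitz, and it decreases on $[0,\beta]$. By (2), the wave part of $s$ contributes at most $\beta'/(2K)$ in absolute value to $d(\beta)$. Hence

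$$-\frac{\beta}{2K}\le d(\beta)<0,\qquad \frac{u_0}{2K^3}\le d(0)\le\frac{u_0}K. \tag{3}$$

So $d$ has a zero in $(0,\beta)$. Its position depends on $\rho$, and ID3 will be made to approach it from the left.

**The sensors.** Let $s_j$ equal $-1$ on $(1-u_j,1]$ and equal $s$ elsewhere. For $a\le\beta$,

$$\int_a^1s_j\rho=d(a)-\theta_j,\qquad\text{where }\ \theta_j=2\,\mathbb P[x>1-u_j,\ s(x)=1].$$

At least half of $(1-u_j,1]$, by length, has $s=1$. Therefore

$$\frac{u_j}K\le\theta_j\le2Ku_j,\qquad 0\le\theta_j-\theta_i\le \frac{2Ku_j(i-j)}p\quad(i\ge j). \tag{4}$$

**The layers.** Let $b_0=0$ and $b_{j+1}=b_j+u_j^4$, and call $L_j=[b_j,b_{j+1})$ the $j$-th layer. The layers from $j$ onwards have total length $O^*(u_j^4)$, so all layers lie in $[0,\frac14]$. In the middle third of $L_j$, fix disjoint intervals $W_j$ and $V_j$ with $|W_j|=u_j^5$ and $|V_j|=\Lambda u_j^{p+6}$. Define

$$g^W(x,z)=\sum_j\mathbf 1[z\in W_j]\,\mathbf 1[x\le\tfrac12]\,\omega_{h_j}(x),\qquad g^V(x,z)=\sum_j\mathbf 1[z\in V_j]\,s_j(x).$$

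Let $g=g^W+g^V$, which takes values in $\{-1,0,1\}$, and let $\chi=\mathbf 1[g=0]$. None of $s$, $g$ and $\chi$ depends on the densities.

The two kinds of strip compete. The strip $W_j$ rewards trimming a sliver off the left end of the $x$-interval, which lowers $d$. The strip $V_j$ rewards discarding the layer, with a score proportional to $|\theta_j-d|$. Trimming thus continues until $d$ is slightly below $\theta_j$. The layer is then discarded, and the next one takes over.

A rectangle $R=(a,1]\times(\zeta,1]$ is *good at stage $j$* if

$$\zeta\in L_j,\qquad 0\le a<\beta,\qquad \frac{u_j}{4K^3}\le d(a)\le\theta_j .$$

By (3) and (4), the unit square is good at stage $0$, ignoring null sets. Let $M(R)=\sup_\sigma|\mathcal I_R(g,\sigma)|$, where $\sigma$ ranges over the splits on $x$ and on $z$.

**Lemma 3.** *Let $R$ be good at stage $j$. Write $u,h,G$ for $u_j,h_j,G_j$, and let $e=(\theta_j-d(a))/u\in[0,2K]$. Then*

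$$\mathbb E_Rg=O^*(uG),\qquad \mathbb P_R[g\ne0]=O^*(u^4),\qquad \mathbb E_R[\chi s]=O^*(u), \tag{5}$$

*and the following hold.*

*(a) For $t>a$, we have $|\mathcal I_R(g,(x,t))|\lesssim G\min\{1,\sqrt{h/(t-a)}\}+O^*(uG)$.*

*(b) $M(R)\gtrsim G$.*

*(c) For $t\ge b_{j+1}$, we have $|\mathcal I_R(g,(z,t))|\lesssim\Lambda G\,(e+1/p)\min\{1,u^2/\sqrt{t-\zeta}\}+O^*(uG)$.*

*(d) If $e\ge4K/p$, then $M(R)\gtrsim\Lambda eG$.*

*Proof.* The conditional densities of $x$ and $z$ on $R$ are $\lesssim1$ and $\gtrsim1$. Only the layers $i\ge j$ meet $R$.

The main effect of $g^V$ in $x$ is $\lesssim\sum_{i\ge j}|V_i|=O^*(uG)$ in absolute value. By (2), the main effect of $g^W$ in $z$ is $\lesssim h\le uG$ in absolute value, since $p\ge6$. In particular, both functions have mean $O^*(uG)$. The second bound in (5) follows from the total length of the remaining layers. The third follows from the second and $|\mathbb E_Rs|\lesssim d(a)\lesssim u$.

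By (1), up to an error $O^*(uG)$, we may replace $g$ by $g^W$ for splits on $x$, and by $g^V$ for splits on $z$. In either case we have a function $\varphi$ and a feature $v$ ranging over $(v_0,1]$, with $v_0\le\frac14$, such that the main effect of $\varphi$ in $v$ vanishes for $v>\frac12$. Put

$$N(t)=\frac{|\mathbb E_R[\varphi\,\mathbf 1[v\le t]]|}{\sqrt{t-v_0}}.$$

We claim that

$$|\mathcal I_R(\varphi,(v,t))|\lesssim N(t)+|\mathbb E_R\varphi|,\qquad N(t)\lesssim|\mathcal I_R(\varphi,(v,t))|+|\mathbb E_R\varphi|. \tag{6}$$

For $t\le\frac12$, this holds because $q$ is comparable to $t-v_0$ and $1-q\gtrsim1$. For $t>\frac12$, the score equals $\sqrt{(1-q)/q}\;\mathbb E_R\varphi$, so both it and $N(t)$ are $\lesssim|\mathbb E_R\varphi|$ in absolute value. Since $\mathbb E_R\varphi=O^*(uG)$, it remains to estimate $N$.

(a) By (2),

$$N(t)\lesssim\sum_{i\ge j}u_i^5\,\frac{\min\{t-a,h_i\}}{\sqrt{t-a}}\le\sum_{i\ge j}G_i\min\Big\{1,\sqrt{\tfrac{h}{t-a}}\Big\}\lesssim G\min\Big\{1,\sqrt{\tfrac{h}{t-a}}\Big\}.$$

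(b) We must rule out cancellation between the waves. Write $\omega_i$ for $\omega_{h_i}$. Consider the first $n_0$ intervals of the form $[2lh_{j+1},2(l+1)h_{j+1}]$, with $l$ an integer, that lie to the right of $a$. Here $n_0$ is a large constant depending on $K$. On one of these intervals, say $I$, the variation of $\rho$ is at most $K/n_0$.

On $I$, the wave $\omega_j$ is constant. Each $\omega_i$ with $i>j+1$ completes a whole number of periods on each half of $I$. So for $i\ge j$ with $i\ne j+1$, the product $\omega_i\omega_{j+1}$ has a primitive on $I$ that vanishes at both ends and is bounded by $h_i$. Integration by parts gives

$$\Big|\int_I\omega_i\omega_{j+1}\rho\Big|\le \frac{Kh_i}{n_0}.$$

In contrast, $\int_I\omega_{j+1}^2\rho\gtrsim h$. Moreover $\mathbb P_R[z\in W_i]\lesssim u_i^5$ for all $i$, and $\mathbb P_R[z\in W_{j+1}]\gtrsim u^5$. For $n_0$ large, it follows that

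$$\mathbb E_R\big[g^W\,\omega_{j+1}(x)\,\mathbf 1[x\in I]\big]\gtrsim u^5h.$$

The left side is a combination, with coefficients $-1,2,-1$, of the values of $\mathbb E_R[g^W\mathbf 1[x\le t]]$ at the left end, midpoint and right end of $I$. One of these three points $t$ therefore has $0<t-a\lesssim h$ and $N(t)\gtrsim u^5\sqrt h=G$. Now (6) gives (b), as $u_0$ is small.

(c) We have

$$\mathbb E_R[g^V\mathbf 1[z\le t]]=\frac1{\mathbb P[x>a]}\sum_{i\ge j}\mathbb P_R[z\in V_i,\ z\le t]\,(d(a)-\theta_i). \tag{7}$$

By (4), $|d(a)-\theta_i|\le u\,(e+2K(i-j)/p)$. So (7) is $\lesssim\Lambda u^2G\,(e+1/p)$ in absolute value.

If $(\zeta,t]$ meets no $V_i$, then (7) is zero. Otherwise, since $\zeta<b_{j+1}\le t$, this interval contains the last third of $L_j$ or the first third of $L_{j+1}$. In that case $t-\zeta\gtrsim u^4$. Dividing by $\sqrt{t-\zeta}$ gives (c).

(d) Take $t=b_{j+2}$, so that $t-\zeta\le2u^4$. Only the terms $i=j$ and $i=j+1$ appear in (7). The first is nonpositive. In the second, all of $V_{j+1}$ is counted, and $d(a)-\theta_{j+1}\le-eu/2$ by (4). Hence $N(t)\gtrsim\Lambda eG$. By (6), $\Lambda eG\lesssim M(R)+O^*(uG)$, and the error term is absorbed by (b). ∎

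The next lemma is the feedback step. It needs scores only up to constant factors, which is why the unknown densities do no harm.

**Lemma 4.** *If $R$ is good and $|\mathcal I_R(g,\sigma)|\ge M(R)/B$, then the upper child of $R$ under $\sigma$ is good. If a rectangle at stage $j$ is reached from the unit square by $\ell$ such splits, then $G_j\ge c/(\ell+1)$, where $c>0$ does not depend on the densities.*

*Proof.* We keep the notation of Lemma 3. By part (b), $|\mathcal I_R(g,\sigma)|\gtrsim G$. Since $u_0$ is small, we can drop the error terms in (a) and (c).

*Case 1: $\sigma=(x,t)$.* Part (a) gives $t-a\lesssim h$. It also gives $M(R)\le B|\mathcal I_R(g,\sigma)|\lesssim G$. By (d), either $e<4K/p$ or $e\lesssim1/\Lambda$. With $p\ge8K^2$ and $\Lambda$ large, both alternatives imply $e\le1/(2K)$. So by (4),

$$d(a)=\theta_j-eu\ge \frac u{2K}.$$

On $[a,t]$, the function $d$ changes by $\lesssim h$, and this is at most $u/(4K)$ for small $u_0$. Thus $d\ge u/(4K)$ throughout $[a,t]$. As $d(\beta)<0$, we get $t<\beta$, and hence $d(t)\le d(a)\le\theta_j$. The upper child is good at stage $j$. We also record that

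$$d(a)-d(t)\lesssim h,\qquad d(t)\ge d(a)/2. \tag{8}$$

*Case 2: $\sigma=(z,t)$ with $t<b_{j+1}$.* Neither $a$ nor the stage changes, so the upper child is good.

*Case 3: $\sigma=(z,t)$ with $t\ge b_{j+1}$.* Part (c) gives

$$1\lesssim\Lambda\,(e+1/p)\min\{1,u^2/\sqrt{t-\zeta}\}.$$

For $p$ large compared with $\Lambda$, this forces $e\gtrsim1/\Lambda$. Since $e\le2K$, it also forces $t-\zeta\lesssim\Lambda^2u^4$.

Each layer $L_i$ with $j\le i\le j+p/4$ has length at least $u^4/2$. So for $p$ large compared with $\Lambda^2$, the point $t$ lies in a layer $L_{j'}$ with $j'-j\lesssim\Lambda^2$. By (4), $\theta_j-\theta_{j'}\lesssim u\Lambda^2/p$. For $p$ large compared with $\Lambda^3$, we obtain $\theta_j-\theta_{j'}\le eu$, which says that $d(a)\le\theta_{j'}$. The lower bound on $d(a)$ persists because $u_{j'}\le u_j$. The upper child is good at stage $j'$.

For the second claim, consider the quantity $d(a)^{-(2p-1)}$. It changes only in Case 1. There $h=u^{2p}=O^*(d(a)^{2p})$, so by (8) and the mean value theorem it increases by $O^*(1)$. Its initial value is bounded by (3). After $\ell$ splits, $d(a)$ is therefore at least a positive constant times $(\ell+1)^{-1/(2p-1)}$. Finally, $u_j\ge d(a)/(2K)$, $G_j=u_j^{p+5}$, and $p+5\le2p-1$. ∎

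#### The target

Let $r=p+7$ and $k=2r$. Name the first $k$ features $x_1,z_1,\dots,x_r,z_r$. With $g_i=g(x_i,z_i)$ and $\chi_i=\chi(x_i,z_i)$, define

$$f=\sum_{i=1}^r\chi_1\cdots\chi_{i-1}\,g_i+\prod_{i=1}^r\chi_i\,s(x_i). \tag{9}$$

In words, $f$ is the first nonzero $g_i$ if there is one, and the parity $\prod_is(x_i)$ otherwise. Note that $k$ does not depend on $u_0$ or $\epsilon$.

Call a box *good* if it has the form $R=R_1\times\dots\times R_r\times[0,1]^{n-k}$, where each $R_i$ is a good rectangle for the $i$-th pair.

*Proof of Theorem 1.* Let $R$ be a good box. Let $j$ be the smallest stage among the $R_i$, and write $u=u_j$ and $G=G_j$. By the definition of goodness, (5) and independence,

$$\mathcal D(R)\ge1-O^*(u_0),\qquad \mathbb E_Rf=O^*(u_0). \tag{10}$$

Let $\sigma$ be a split on a feature of the $i$-th pair. We compute the main effect of each term of (9) in that feature.

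- The $i$-th summand contributes $\kappa_i$ times the main effect of $g_i$, where $\kappa_i=\prod_{l<i}\mathbb E_R\chi_l\in[\frac12,1]$.
- A summand with index $l\ne i$ contains the independent factor $g_l$, so it contributes $O^*(uG)$.
- The last term contributes at most $\prod_{l\ne i}|\mathbb E_R[\chi_ls(x_l)]|=O^*(u^{r-1})=O^*(uG)$.

By (1), we conclude that

$$\mathcal I_R(f,\sigma)=\kappa_i\,\mathcal I_{R_i}(g,\sigma)+O^*(uG). \tag{11}$$

Splits on the other $n-k$ features have score zero.

Let $H=\max_iM(R_i)$. Lemma 3(b) gives $H\gtrsim G$. For small $u_0$, the error in (11) is therefore at most $H/(8A')$, and so

$$\sup_\sigma|\mathcal I_R(f,\sigma)|\ge 3H/8\gtrsim G. \tag{12}$$

Now suppose that $\mathrm{Gain}(R,\sigma)\ge\mathrm{Gain}^*(R)/A$. By (10), both bounds of Lemma 1 apply, and they give $|\mathcal I_R(f,\sigma)|\ge3H/(8A')$. Hence $\sigma$ splits a feature of some pair $i$. By (11),

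$$|\mathcal I_{R_i}(g,\sigma)|\ge \frac H{4A'}\ge \frac{M(R_i)}B.$$

By Lemma 4, the upper child of $R$ is good.

*Part 1.* The root is good, so every node on the spine of an $A$-greedy tree is good. By (10), the leaf that ends the spine contributes error at least

$$\mathcal D(R)\,\frac{1-|\mathbb E_Rf|}2\ge\frac12-O^*(u_0),$$

whatever its label. This is at least $\frac12-\epsilon$ for small $u_0$.

*Part 2.* Suppose a box $R$ is reached from the root by fewer than $D$ splits, each $A$-greedy and each followed to its upper child. By Lemma 4, (12) and Lemma 1, we have $\mathrm{Gain}^*(R)\ge c'/D^2$, where $c'>0$ does not depend on $\mathcal D$ or $n$.

Apply Lemma 2 with $l=1$ and with $\eta$ a small multiple of $D^{-4}$. With $m_0D^8\log(n/\delta)$ or more examples, and with probability at least $1-\delta$, every gain at every good box is estimated to within $c'/(4D^2)$. On this event, an empirically best split of $R$ has true gain at least $\mathrm{Gain}^*(R)/2$. By induction, every node on the spine of the output is good. The bound of Part 1 then applies to the output and to each of its prunings.

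*Part 3.* Let $f_J$ be defined by (9) with the layers $j\ge J$ removed from $g$. It differs from $f$ with probability $O^*(u_J^4)$. Up to a null set, $f_J$ is constant on the cells of a grid with $O(1/h_J)=O(u_J^{-2p})$ thresholds per feature, where the constant may depend on $u_0$. So $f_J$ is computed by a tree with $O(u_J^{-2pk})$ leaves. Take the first $J$ for which the error bound is at most $\eta$, and enlarge $m_0$ if necessary. ∎

### 2.4 Jointly Smoothed Distributions

We pass to limits of boxes, as in [14], and exclude bad limits by a dimension count of the kind used in the theory of prevalence [8]. A limiting box may collapse in some coordinates, so we also need to consider slices.

Let $\emptyset\ne I\subseteq[k]$, $E=[k]\setminus I$ and $i=\min I$. Write points of $[0,1]^k$ as $(w,v)\in[0,1]^E\times[0,1]^I$. We call $w$ *flat for $I$* if there are a nondegenerate box $Q\subseteq[0,1]^I$ and a number $\mu\in[-1,1]$ such that $f(w,\cdot)-\mu$ is not almost everywhere zero on $Q$, and yet

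$$\int_Q\mathbf 1[v_i\le t]\,(f(w,v)-\mu)\,\rho_\Delta(w,v)\,dv=0\qquad\text{for all }t. \tag{13}$$

When $E=\emptyset$, the space $[0,1]^E$ is a single point of measure one.

**Lemma 5.** *For almost every $\Delta$ and every $I$, the set of $w$ that are flat for $I$ has measure zero.*

*Proof.* We first check that the set of flat pairs $(\Delta,w)$ is measurable. For an integer $l\ge1$, consider the sum of $\big(1/l-\int_Q(f-\mu)^2\big)_+$ and the supremum over $t$ of the absolute value of the integral in (13). This sum is continuous in $(Q,\mu)$ and Borel in $(\Delta,w)$. Its minimum over the compact set of $(Q,\mu)$ with all sides at least $1/l$ is therefore Borel. Flatness means that this minimum is zero for some $l$. By Fubini's theorem, it now suffices to fix $I$ and $w$, and to show that $w$ is flat with probability zero.

A pair $(Q,\mu)$ is described by $2|I|+1$ real parameters. Put $N=2|I|+2$. Fix $(Q_0,\mu_0)$ such that $f(w,\cdot)-\mu_0$ is not almost everywhere zero on $Q_0$. There are disjoint intervals $J_1,\dots,J_N$ such that each of the functions

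$$\varphi_l(v)=\mathbf 1[v\in Q_0,\ v_i\in J_l]\,(f(w,v)-\mu_0)\,\hat\rho(w,v)$$

is nonzero in $L^1$. These functions have disjoint supports, so they are linearly independent. Polynomials are dense in $C([0,1]^I)$. Hence there are exponents $\nu_1,\dots,\nu_N$, supported in $I$, for which the matrix $\big(\int\varphi_l\,v^{\nu_{l'}}dv\big)_{l,l'}$ is invertible.

Condition on all coordinates of $\Delta$ other than $\Delta'=(\Delta_{\nu_1},\dots,\Delta_{\nu_N})$. If $(Q,\mu)$ satisfies (13), then

$$\int_Q\mathbf 1[v_i\in J_l]\,(f(w,v)-\mu)\,\rho_\Delta(w,v)\,dv=0,\qquad l=1,\dots,N.$$

This is a system of $N$ affine equations in $\Delta'$. Its coefficients are Lipschitz in $(Q,\mu)$, since the integrands are bounded. Its matrix does not depend on $\Delta$ and is invertible at $(Q_0,\mu_0)$.

On a neighbourhood of $(Q_0,\mu_0)$, the system thus determines $\Delta'$ as a Lipschitz function of $N-1$ parameters. The image of such a function is a null set in $\mathbb R^N$. So with probability one, no pair in this neighbourhood witnesses flatness. Countably many such neighbourhoods cover all candidate pairs. ∎

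We use the strong differentiation theorem [9]: for a bounded measurable function on a cube and almost every point $w$, the averages over axis-parallel boxes containing $w$ converge to the value at $w$ as the diameters tend to zero.

**Lemma 6.** *Fix $\Delta$ satisfying the conclusion of Lemma 5, and let $\epsilon>0$. Let $U_\gamma$ be the union of all open boxes $R\subseteq[0,1]^k$ such that $\mathrm{Var}_R(f)\ge\epsilon$ and $|\mathrm{Cov}_R(f,\mathbf 1[x_i\le t])|\le\gamma$ for all $i$ and $t$. Then $U_\gamma$ has probability at most $\epsilon$ for some $\gamma>0$.*

*Proof.* The sets $U_\gamma$ are open and shrink as $\gamma\downarrow0$. It suffices to show that their intersection is null.

For each partition $[k]=E\sqcup I$ with $E\ne\emptyset$, apply the differentiation theorem to the countably many functions

$$w\mapsto\int_Qf(w,v)^l\rho_\Delta(w,v)\,dv,\qquad l\in\{0,1,2\},\quad Q\subseteq[0,1]^I\text{ a rational box}.$$

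For $I=\emptyset$, the integral means evaluation. Discard every $x$ for which some projection $x_E$ is exceptional for one of these functions, or is flat. By Lemma 5, we have discarded a null set.

Suppose that a remaining point $x$ lies in every $U_\gamma$. Then there are boxes $R_1,R_2,\dots$ containing $x$, with variance at least $\epsilon$, whose covariances tend to zero. Pass to a subsequence along which all endpoints converge. Let $I$ be the set of coordinates whose limiting side has positive length, let $Q$ be the limiting box in those coordinates, and let $w=x_E$.

The integrals above are Lipschitz in the endpoints of the box, uniformly in $w$. So their convergence extends from rational boxes to any convergent sequence of boxes in $[0,1]^I$. It follows that the mean and variance of $f$ on the boxes $R_1,R_2,\dots$, and its covariances with $\mathbf 1[v_i\le t]$ for $i\in I$, converge. The limits are the corresponding quantities for $f(w,\cdot)$ under the density proportional to $\rho_\Delta(w,\cdot)$ on $Q$.

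If $I=\emptyset$, the limiting variance is zero, which is a contradiction. Otherwise the limiting variance is at least $\epsilon$ and the limiting covariances vanish. Taking $\mu$ to be the limiting mean shows that $w$ is flat, which is again a contradiction. ∎

*Proof of Theorem 2.* Fix $\Delta$ as in Lemma 5 and $\epsilon>0$, and take $\gamma$ from Lemma 6. For a finite partition $\Pi$ of $[0,1]^n$ into boxes, put

$$V(\Pi)=\sum_{R\in\Pi}\mathcal D(R)\,\mathrm{Var}_R(f).$$

This quantity does not increase under refinement. By independence, the conditional law of the first $k$ coordinates in a box depends only on its first $k$ sides.

Suppose that $V(\Pi)>3\epsilon$. Since variances are at most one, the boxes of variance at least $\epsilon$ have total mass greater than $2\epsilon$. By Lemma 6, those whose covariances are all at most $\gamma$ in absolute value have total mass at most $\epsilon$. Each of the others has a split whose score is at least $\gamma$ in absolute value. By Lemma 1,

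$$\sum_{R\in\Pi}\mathrm{Gain}^*(R)\ge\kappa:=\epsilon\gamma^2/\lambda. \tag{14}$$

Let $D\ge D_0:=\lceil2C(\frac12)/\kappa\rceil+1$. Apply Lemma 2 with $l=D$. Choose $\eta\le\epsilon2^{-D-1}$ so small that all gains at nodes of depth less than $D$ are estimated to within $\kappa2^{-D}/4$. This needs $m_0\log(n/\delta)$ examples, with $m_0$ independent of $n$.

Let $\Pi_\ell$ be the partition given by the output tree cut off at depth $\ell<D$. In passing to $\Pi_{\ell+1}$, each box $R$ realizes a true gain of at least $\mathrm{Gain}^*(R)-\kappa2^{-D}/2$. This includes boxes that are left unsplit, because all their empirical gains are zero. There are at most $2^D$ boxes. So by (14), the total impurity falls by at least $\kappa/2$ whenever $V(\Pi_\ell)>3\epsilon$. The total impurity starts at no more than $C(\frac12)$ and is nonnegative. Hence the final partition $\Pi$ satisfies $V(\Pi)\le3\epsilon$.

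Let $f_\Pi$ be the conditional mean of $f$ on the boxes of $\Pi$. The Bayes error is $\frac12(1-\mathbb E|f|)$, and the best labelling of $\Pi$ has error $\frac12(1-\mathbb E|f_\Pi|)$. The difference is at most $\frac12\sqrt{V(\Pi)}$. Majority vote loses at most $2\eta$ more on each of the at most $2^D$ leaves. The excess error is therefore at most $\frac12\sqrt{3\epsilon}+\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## References

[1] G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. *JMLR* 9, 2008.

[2] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.

[3] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[4] A. Brutzkus, A. Daniely and E. Malach. ID3 learns juntas for smoothed product distributions. arXiv, 2019; *COLT*, 2020.

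[5] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[6] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 2022.

[7] E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT*, 2025.

[8] B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27, 1992.

[9] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* 25, 1935.

[10] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

[11] J. Klusowski and P. Tian. Large scale prediction with decision trees. arXiv:2104.13881; *JASA*, 2024.

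[12] R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

[13] J. R. Quinlan. Induction of decision trees. *Machine Learning* 1, 1986.

[14] E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. *Annals of Statistics* 43, 2015.

[15] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[16] Y. S. Tan, J. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

[17] Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
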